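# On Selecting among Training Runs without Doing Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

When repeated runs of training differ in their true error, it is natural to keep the run with the best held-out accuracy. This can be worse in expectation than keeping the first run. We ask which selection rules are *harmless*, meaning that they never are. (1) We prove that every harmless rule which sees only accuracies is equivalent to a rule that trains just two networks. This holds for every test-set size, even with an unlimited and adaptive budget of runs, and it makes best-of-two optimal on every problem at once. (2) The classification survives if harmlessness is demanded only for calibrated trainings and, for bounded budgets, only for those which also make nearly independent errors. (3) We determine the harm needed to more than double the chance of returning a better run. (4) If errors may receive partial credit, the largest harmless gain is exactly the distribution-wise variance of the training, whatever the size of the test-set.

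## 1 Introduction

Runs of training that differ only in their random seed reach different test-set accuracies. Jordan (2024) separates this variation into finite-sample noise and *distribution-wise variance*, the variance of the true error across seeds. He finds the latter to be tiny for standard CIFAR-10 and ImageNet trainings, and large for BERT$_\text{LARGE}$ finetuning. In cases of the second kind he recommends taking the best of several runs.

Positive variance alone does not justify that step. Suppose that 10% of seeds lead to one solution and 90% to another, and that the rare solution is worse by a margin too small for the test-set to resolve. One run returns the worse solution 10% of the time. The best of 100 runs returns it about half of the time, because all runs are scored on the same examples, so copies of a solution share their luck.

In this work we ask the following questions.

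1. Which ways of choosing a run from test-set accuracies are never worse than not choosing?
2. Does the answer change for trainings with the two properties that Jordan studies, class-wise calibration and independent errors?
3. How much more can be achieved if a small amount of harm is tolerated?

We contribute the following answers.

- Keeping the better of two runs is harmless, while keeping the best of three is not. (Section 3.1)
- Every harmless rule based on accuracies is equivalent to one that uses two runs. This is our main result. (Section 3.2)
- Calibration and nearly independent errors do not remove this limit. (Section 3.3)
- With $n$ test examples, more than doubling the probability of a solution that is better by $\Delta$ costs a worst-case harm of $n^{-1/2}e^{-\Theta(n\Delta^2)}$. (Section 3.4)

We also study the fraction of runs kept (Section 4.1), partial credit (Section 4.2), and access to per-example results (Section 4.3), which does remove the limit. Our results concern worst-case guarantees. We run no experiments, and we do not claim that selection hurts on any particular benchmark.

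### 1.1 Related work

Dodge et al. (2020) and Picard (2021) measure how much a search over seeds raises held-out accuracy. Bajgar et al. (2018) and Jordan (2024) measure how much of the increase carries over to new data.

For independent normal populations with a common variance, Bahadur (1950) proves that choosing the best sample mean is optimal among impartial rules. Gupta and Miescke (1986) study the loss of optimality when the variances differ. Evans et al. (2019) show that noisier candidates are more likely to come first, and Denrell et al. (2017) give settings in which stronger selection is worse. The fact that picking the winner can backfire is therefore known. Our contribution is to classify all the rules that cannot.

The closest classifications come from economics. Schlag (1998) characterizes the imitation rules that improve expected payoff in every environment, given one payoff from each of two individuals, and arrives at proportional imitation. Börgers et al. (2004) obtain related conditions for reinforcement rules. Our rules see arbitrarily many candidates, each through a total over $n$ shared examples. To our knowledge, the collapse to two candidates has not been observed before. Its form recalls the pairwise schemes of Gibbard (1977) in voting theory.

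Two of our tools are standard. Lemma 2 is the usual passage from unbiased to similar tests (Lehmann and Romano, 2005). The rule in Section 4.3 is the replicator update, known in online learning as a form of Prod (Cesa-Bianchi et al., 2007; Gaillard et al., 2014).

## 2 Setup

**Notation.** We follow Jordan (2024). A *problem* consists of a distribution $\mathcal D$ over labeled examples and a stochastic training algorithm $\mathcal A$, whose runs are hypotheses $h\sim\mathcal H_{\mathcal A}$. We write $\mathrm{err}_{x,y}(h)=1\{h(x)\ne y\}$, $\mathrm{err}(h)=\mathbb E_{\mathcal D}[\mathrm{err}_{x,y}(h)]$, and $\mathrm{err}(\mathcal A)=\mathbb E_h[\mathrm{err}(h)]$. The distribution-wise variance is $\sigma^2=\mathrm{Var}_h(\mathrm{err}(h))$.

One test-set $S\sim\mathcal D^n$ is drawn independently of the runs and used for selection. The error rate on it is $\mathrm{err}_S(h)$. The *score* of $h$ is its number of errors, $n\cdot\mathrm{err}_S(h)$, so lower is better.

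**Selection rules.** A selection rule executes independent runs one at a time, stops, and returns one of them, $\hat h$. It is *score-based* if its decisions depend only on the scores seen so far and on its own coin flips. We require it to stop almost surely for every distribution of scores. It has a *bounded budget* if there is a fixed limit on its number of runs. Two rules are *equivalent* if they give $\hat h$ the same distribution for every $\mathcal A$ and $S$.

## 3 The structure of harmless selection

### 3.1 Can picking a lucky seed hurt?

**Definition 1.** The **gain** of a rule on a problem is $\mathrm{err}(\mathcal A)-\mathbb E[\mathrm{err}(\hat h)]$, where the expectation is over the test-set, the runs and the rule. The rule is **harmless** if its gain is nonnegative on every problem.

Best-of-three is not harmless for any $n$. Let $\mathcal A$ return $h_1$ with probability $1/4$ and $h_2$ otherwise, where the two hypotheses have equal true error but err on different examples. Best-of-three returns $h_1$ with probability $37/64$ when $h_1$ scores better, $1/64$ when it scores worse, and $1/4$ when the scores agree. The first two cases are equally likely and average to $19/64>1/4$. By continuity, $h_1$ remains favored after it is made slightly worse than $h_2$, and the gain is then negative.

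With two runs this cannot happen.

**Definition 2.** Let $\gamma:\{0,\dots,n\}^2\to[-1,1]$ satisfy $\gamma(z,z')=-\gamma(z',z)$. The associated **two-run rule** executes two runs, with scores $z$ and $z'$, and keeps the first with probability $(1+\gamma(z,z'))/2$. **Best-of-two** is the case $\gamma(z,z')=\mathrm{sign}(z'-z)$.

The following is a form of the classical optimality of the sign test (proof in Section A.1).

**Theorem 1.** *On every problem, best-of-two has the largest gain of any two-run rule. This gain lies in $[0,\sigma/\sqrt2]$, and it is positive whenever $\sigma>0$.*

### 3.2 Harmless rules use only two runs

One might expect a more careful rule to profit from further runs. It could demand a significant lead, soften the maximum, discount duplicate scores, or keep training until it has learned the whole histogram of accuracies. None of these can beat best-of-two while remaining harmless (proof in Section A.2).

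**Theorem 2.** *For every $n\ge1$, every harmless score-based rule is equivalent to a two-run rule. Consequently, on every problem, its gain is at most that of best-of-two.*

In particular, a set of hypotheses which one run reaches with probability $w$ is returned with probability at most $2w-w^2$. This is so even if those hypotheses are far better than the rest and the test-set is enormous.

The proof starts from the observation that a harmless rule cannot favor any of several hypotheses with equal true error. For two such hypotheses there is a symmetry to exploit: two bits with equal means are exchangeable, so the two scores are exchangeable. We show that these pairwise symmetries are the *only* linear constraints that equal true errors place on the joint distribution of any number of scores. This forces the rule to be a sum of pairwise comparisons.

### 3.3 Calibration and independent errors do not help

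Definition 1 ranges over all problems, whereas real trainings have additional structure. An algorithm is *class-wise calibrated* (Jiang et al., 2022) if, for every class $c$,
$$P_{(x,y)\sim\mathcal D}\big(y=c\mid P_h(h(x)=c)=q\big)=q.$$
We say that it makes *$\delta$-independent errors* if its errors on any two examples with different inputs have covariance at most $\delta$ in absolute value. Jordan (2024) finds this to hold on CIFAR-10 with $\delta=0.02$ for all but five pairs.

Restricting attention to such trainings admits no new rules (proof in Section A.3). Here problems may have any finite number of classes.

**Theorem 3.** *A score-based rule is equivalent to a two-run rule under either of the following conditions.*

*(a) Its gain is nonnegative on every class-wise calibrated problem.*

*(b) It has a bounded budget and, for some $\delta>0$, its gain is nonnegative on every class-wise calibrated problem with $\delta$-independent errors.*

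### 3.4 More than doubling has a price

We next tolerate a small loss. Define the **harm** of a rule as the supremum of minus its gain over class-wise calibrated problems.

Let $\mathcal A$ return $h_1$ with probability $w<1/2$ and $h_2$ otherwise. Fix a distribution $P_0$ for their pair of error bits, with full support and equal marginals. Obtain $P_\Delta$ by moving mass $\Delta/2$ from "only $h_1$ errs" to "only $h_2$ errs," so that $h_1$ is better by $\Delta$. We prove the following stable form of the doubling limit in Section A.4.

**Theorem 4.** *There are $C,\theta>0$, depending only on $w$ and $P_0$, such that for all $n$, all $0<\Delta\le1/C$, and every score-based rule,*
$$P_\Delta(\hat h=h_1)\;\le\;2w+C\,\big(\sqrt n\cdot\mathrm{harm}\big)^{\theta}\,e^{Cn\Delta^2}.$$

Test-set noise has order $n^{-1/2}$. If the harm of a rule is negligible on that scale, then for gaps on that scale the rule can asymptotically at most double the probability of the better solution.

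The exponent has the right order. Consider the rule which executes $K$ runs and returns the best if its error rate beats the first run's by at least $\Delta/2$, and otherwise returns the first. We check in Section A.4 that its harm is at most $Kn^{-1/2}e^{-n\Delta^2/8}$, and that it returns $h_1$ with probability at least $1-(1-w)^K-e^{-n\Delta^2/8}$. Hence the least harm with which a fixed probability in $(2w,1)$ can be reached is
$$n^{-1/2}\,e^{-\Theta(n\Delta^2)},$$
provided $n\Delta^2$ is large enough and $\Delta$ is small enough.

## 4 Additional results

### 4.1 The effect of the fraction of runs kept

Jordan (2024) examines the top quarter of his CIFAR-10 runs and the top 15% of his BERT$_\text{BASE}$ runs. The corresponding *top-$m$* rule keeps the $m$ best of $K$ runs, breaking ties at random, and returns one of them uniformly. Exactly one nontrivial fraction has negligible harm (proof in Section A.5).

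**Theorem 5.** *If $m=K/2$, the top-$m$ rule has gain at least $-n^{-2/3}$ on every problem. For every other $1\le m<K$ there is $c>0$ such that its harm is at least $c\,n^{-1/2}$ for all large $n$.*

Thus even discarding the worst tenth of the runs can hurt on the scale of the test-set noise. In the setting of Theorem 4, the top-half rule returns $h_1$ with probability tending to $2w$ as $K$ and $n\Delta^2$ grow. The constant 2 in that theorem is therefore sharp.

### 4.2 The effect of partial credit

Best-of-two relies on errors being bits. Suppose instead that $\mathrm{err}_{x,y}(h)$ may take any of the values $0,1/L,\dots,1$, for some $L\ge2$, and that the score is the total loss (proof in Section A.6).

**Theorem 6.** *With partial credit, the harmless score-based rules are, up to equivalence, exactly the two-run rules with*
$$\gamma=c\,\big(\mathrm{err}_S(h_2)-\mathrm{err}_S(h_1)\big),\qquad 0\le c\le1,$$
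*where $h_1,h_2$ are the two runs. The gain of such a rule is $c\,\sigma^2$.*

These rules are a symmetric form of Schlag's proportional imitation. The theorem gives the distribution-wise variance an operational meaning: it is the largest gain that can be obtained harmlessly from average losses. For this purpose a million test examples are worth no more than one.

### 4.3 The effect of per-example results

The preceding limits come from summing over examples. Suppose the rule sees the loss $e_{j,i}$ of run $i$ on each example $j$. Start from the uniform distribution $p_0$ on $K$ runs, fix $0<\eta\le1/2$, and set
$$p_{j,i}=p_{j-1,i}\big(1+\eta(\bar e_j-e_{j,i})\big),\qquad \bar e_j=\sum_ip_{j-1,i}\,e_{j,i}.$$
Return a run drawn from $p_n$. Standard arguments for the replicator and Prod updates give the following, which we include for contrast (proof in Section A.7).

**Theorem 7.** *This rule is harmless, with gain $\eta\sum_{j=0}^{n-1}\mathbb E\big[\mathrm{Var}_{i\sim p_j}(\mathrm{err}(h_i))\big]$. Moreover,*
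$$\mathbb E[\mathrm{err}(\hat h)]\le\mathbb E\Big[\min_{i\le K}\mathrm{err}(h_i)\Big]+\frac{2\log K}{\eta n}+4\eta\,\mathrm{err}(\mathcal A).$$

With $\eta=\min(1/2,\sqrt{\log K/n})$, the rule comes within $O(\sqrt{\log K/n})$ of the truly best run.

## 5 Discussion

Distribution-wise variance tells us that some seeds are truly better than others. How safely they can be found depends on what is recorded about each run. From accuracies, the best harmless rule keeps the better of two runs. From average losses with partial credit, it gains only $\sigma^2$. From per-example results, it can approach the best of any number of runs.

Our lower bounds use artificial trainings, and the calibrated ones have many classes. We do not know whether Theorem 3 holds when only calibrated binary problems are allowed. We also leave open the exact classification for rules that see accuracies on several disjoint splits of the test-set.

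## A Proofs

Fix a score-based rule. For a distribution $\nu$ on scores, let $T_\nu$ be the distribution of the returned score when scores are i.i.d. from $\nu$. Put $t_\nu(z)=T_\nu(z)/\nu(z)$ on the support of $\nu$.

**Lemma 1.** *(i) Given $S$, let $\nu$ be the score distribution of one run. Then $\hat h$ has density $t_\nu(\text{score of }h)$ with respect to $\mathcal H_{\mathcal A}$.*

*(ii) Suppose each run carries a mark from a finite set, unseen by the rule. The joint distribution of the returned mark and score is a continuous function of that of one run. It is a polynomial if the budget is bounded.*

*Proof.* Condition on all scores and on the rule's coins. The returned index is then fixed, and each run is a draw from $\mathcal H_{\mathcal A}$ conditioned on its score. This gives (i).

For (ii), each output probability is a sum over finite histories of monomials with nonnegative coefficients. The sum is finite for a bounded budget, and it is lower semicontinuous in general. These finitely many functions add up to 1, so each is also upper semicontinuous. ∎

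**Finite models.** Let $\mathcal A$ return $h_i$ with probability $w_i>0$, for $i\le M$. The *pattern* of an example is its vector $e\in\{0,1\}^M$ of error bits. Every distribution $P$ of patterns occurs in some problem: take the input to be $e$, the label to be 0, and $h_i(e)=e_i$.

The score vector $Z$ is a sum of $n$ independent patterns. Write $\mu_i=P(e_i=1)$, and let $\pi_i(P)$ be the probability of returning $h_i$, which is a polynomial in $P$. Then
$$\text{gain}=\sum_i\big(w_i-\pi_i(P)\big)\mu_i.\tag{1}$$
We call $P$ *balanced* if it has full support and $\mu_1=\dots=\mu_M$.

**Lemma 2.** *If (1) is nonnegative in a neighborhood of a balanced $P$, then $\pi_i(P)=w_i$ for all $i$.*

*Proof.* Form $P_t$ by moving mass $t$ from the zero pattern to the pattern in which only $h_i$ errs. This raises $\mu_i$ by $t$ and fixes the other means. So $t\,(w_i-\pi_i(P_t))\ge0$ for small $t$ of both signs. Let $t\to0$. ∎

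**Lemma 3.** *Let $F:\{0,\dots,n\}^M\to\mathbb R$ satisfy $\mathbb E_P[F(Z)]=0$ for every balanced $P$. Then there are antisymmetric functions $g_{ij}$ such that*
$$F(z)=\sum_{i<j}g_{ij}(z_i,z_j).$$

*Proof.* On polynomials of degree at most $n$ in each of $u_1,\dots,u_M$, define a linear functional $\Lambda$ by $\Lambda\big(\prod_i(1+u_i)^{z_i}\big)=F(z)$. Writing $u^k=\prod_iu_i^{k_i}$, we have
$$F(z)=\sum_k\Lambda(u^k)\prod_i\binom{z_i}{k_i}.\tag{2}$$
Let $f_P=\mathbb E_P\prod_i(1+u_i)^{e_i}$, so that $\mathbb E_P[F(Z)]=\Lambda(f_P^n)$. The coefficient of $u_i$ in $f_P$ is $\mu_i$.

Put $\ell=u_1+\dots+u_M$. Let $V$ be the span of $1$, $\ell$, and the squarefree monomials of degree at least two. The map $P\mapsto f_P$ is a linear isomorphism from signed measures to multilinear polynomials. Hence the positive multiples of the $f_P$ with $P$ balanced fill an open subset of $V$. It follows that $\Lambda(f^n)=0$ for all $f\in V$.

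By polarization, $\Lambda$ vanishes on $V^n$, where $V^d$ denotes the span of products of $d$ elements of $V$. Since $1\in V$, we have $V^d\subseteq V^n$ for $d\le n$.

*Three or more variables.* Call a monomial *wide* if it involves at least three variables. We show by induction that a wide monomial $u^k$ with largest exponent $d$ lies in $V^d$. This is clear for $d=1$. Let $d\ge2$ and $k_i=d$. There are three cases.

- Some other exponent also equals $d$. Factor out the product of the variables with exponent $d$, which lies in $V$. The quotient is wide and has largest exponent $d-1$.
- The largest other exponent is $k_j=d-1$. Factor out $u_iu_j$. If $d\ge3$, the quotient is wide with largest exponent $d-1$. If $d=2$, it is squarefree of degree at least two. Either way it lies in $V^{d-1}$.
- All other exponents are at most $d-2$. With $m=u^k/u_i$, write $u^k=\ell m-\sum_{j\ne i}u_jm$. The monomials $m$ and $u_jm$ are wide with largest exponent $d-1$.

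Therefore $\Lambda$ vanishes on all wide monomials.

*Two variables.* Let $i\ne j$, $a\ge1$, $b\ge0$, and $a+b\le n$. The polynomial $(u_iu_j)^a\ell^b\in V^n$ differs from $(u_iu_j)^a(u_i+u_j)^b$ by wide monomials, so $\Lambda$ vanishes on the latter. For $1\le q\le p\le n$, the polynomial $u_i^pu_j^q+u_i^qu_j^p$ is a combination of these with $a\ge q$ and $2a+b=p+q$, which gives $a+b\le p$. Hence
$$\Lambda(u_i^pu_j^q)=-\Lambda(u_i^qu_j^p).$$
So the terms of (2) that involve exactly the variables $i,j$ form an antisymmetric function of $(z_i,z_j)$.

*At most one variable.* We have $\Lambda(1)=0$. For $1\le p\le n$, the polynomial $\ell^p-\sum_iu_i^p$ is a combination of wide monomials and of the symmetric binomials above. Since $\Lambda(\ell^p)=0$, we get $\sum_i\Lambda(u_i^p)=0$. The remaining part of (2) is thus $\sum_ir_i(z_i)$, for functions $r_i$ with $\sum_ir_i\equiv0$. This equals $\sum_{i\ge2}\big(r_i(z_i)-r_i(z_1)\big)$, which has the required form. ∎

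**Noisy models.** We extend a finite model by a parameter $\kappa\in[0,1/2)$. Each run has a type $i\sim w$. On an example with the all-ones pattern $\mathbf 1$, every run errs. On any other pattern $e$, the run's error bit is $e_i$, flipped with probability $\kappa$ independently across runs and examples.

A run of type $i$ is assigned its mean error, $(1-2\kappa)\mu_i+\kappa(1+P(\mathbf 1))$. With $\pi_i$ the probability of returning type $i$, the gain is $1-2\kappa$ times (1). So Lemma 2 still applies.

For $e\ne\mathbf 1$, let $q_e$ be the probability that a run is correct on pattern $e$. Note that $q_e\ge\frac12\min_iw_i$. We call the model *feasible* if $\sum_{e\ne\mathbf 1}P(e)/q_e<1$.

**Lemma 4.** *For a feasible model there are class-wise calibrated problems, indexed by $N$, with $\max\{(\frac12-\kappa)^2,\frac1N\}$-independent errors and the following property. The gain of any score-based rule on these problems converges to its gain in the model, provided that $\kappa=0$ or the budget is bounded.*

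*Proof.* The classes are $0,\dots,N$. The inputs are the pairs $(e,c)$ with $e\ne\mathbf 1$ and $1\le c\le N$, each of mass $P(e)/(Nq_e)$. One further input $*$ carries the remaining mass.

A run draws a type $i$, a uniform class $J\in\{1,\dots,N\}$, and an independent $\kappa$-flip for each input. At $(e,c)$ it predicts 0 if the bit $e_i$, after the flip, is 0. Otherwise it predicts $J$. At $*$ it predicts $J$. The label of an input $x$ is drawn from the distribution of $h(x)$, so the problem is class-wise calibrated.

An example with nonzero label is classified correctly with probability at most $1/N$. Its error therefore has covariance at most $1/N$, in absolute value, with any other. For two examples with label 0 and different inputs, the errors are independent given $i$, with conditional means in $\{\kappa,1-\kappa\}$. Their covariance is at most $(\frac12-\kappa)^2$ in absolute value.

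Assign pattern $e$ to examples with input $(e,c)$ and label 0, and pattern $\mathbf 1$ to examples with nonzero label. These patterns have distribution $P$. Except with probability $n^2/N$, the test examples with label 0 have distinct inputs. Given such an $S$, the type and score of a run can be coupled to those in the model so that they agree unless $J$ is one of the test labels. That event has probability at most $n/N$. By Lemma 1(ii), the distribution of the returned type converges to that in the model.

Finally, the true error of a run is the sum of two parts. Nonzero labels contribute $P(\mathbf 1)$, to within $1/N$. Label 0 contributes a sum of bits that are independent given $i$, with weights $P(e)/N$. So the true error differs from the assigned error by at most $1/N$ if $\kappa=0$, and by $O(N^{-1/2})$ in expectation otherwise. With a bounded budget, summing the latter bound over all runs controls the returned one. ∎

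**Lemma 5.** *Let $M=2$ and $\kappa=0$, with weights $(w,1-w)$. Over any compact set of balanced feasible $P$, there is $C$ such that for all $n$ and all score-based rules,*
$$|\pi_1(P)-w|\le C\,(\sqrt n\cdot\mathrm{harm})^{1/2}.$$

*Proof.* Form $P_t$ by moving mass $t$ from $(0,1)$ to $(1,0)$. For $|t|$ below a constant, $P_t$ is feasible and $\mathrm{KL}(P_t\|P)=O(t^2)$. By Pinsker's inequality, $|\pi_1(P_t)-\pi_1(P)|\le C_0\sqrt n\,|t|$.

Put $b=\pi_1(P)-w$ and $t=b/(2C_0\sqrt n)$, with $C_0$ large enough that this $t$ is allowed. By Lemma 4 and (1),
$$\mathrm{harm}\ge2t\,(\pi_1(P_t)-w)\ge \frac{b^2}{2C_0\sqrt n}.\qquad∎$$

### A.1 Theorem 1

Let the two runs have true errors $\mu_1,\mu_2$ and scores $Z_1,Z_2$. The gain of a two-run rule is $\frac12\mathbb E[\gamma(Z_1,Z_2)(\mu_2-\mu_1)]$. Condition on the runs, and suppose by symmetry that $\mu_1<\mu_2$. Then $p=P(0,1)$ exceeds $p'=P(1,0)$.

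Swapping the two bits of every example maps pattern sequences with scores $(z,z')$ bijectively to those with scores $(z',z)$. For $z<z'$ it multiplies their probability by $(p'/p)^{z'-z}$. Hence
$$\mathbb E[\gamma(Z_1,Z_2)]=\sum_{z<z'}\gamma(z,z')\,\Pr\big(Z=(z,z')\big)\big(1-(p'/p)^{z'-z}\big).$$
Best-of-two maximizes every term. All its terms are nonnegative, and the term $(0,n)$ is positive. Finally, the gain is at most $\frac12\mathbb E|\mu_1-\mu_2|\le\sigma/\sqrt2$ by Cauchy–Schwarz. ∎

### A.2 Theorem 2

Let $M$ be even, and take uniform weights. For a score vector $z$, let $\nu_z$ be the empirical distribution of its coordinates, and put $F(z)=t_{\nu_z}(z_1)-1$. By Lemmas 1 and 2,
$$\mathbb E_P[F(Z)]=M\pi_1(P)-1=0\quad\text{for every balanced }P.\tag{3}$$
Lemma 3 gives $F=\sum_{i<j}g_{ij}(z_i,z_j)$.

The function $F$ is invariant under permutations of $z_2,\dots,z_M$, so we may average this representation over them. Terms with $i,j\ge2$ cancel by antisymmetry. The remaining terms give an antisymmetric function $\gamma_M$ with $F(z)=\frac1M\sum_j\gamma_M(z_1,z_j)$. Thus
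$$t_\nu(a)=1+\sum_b\gamma_M(a,b)\,\nu(b)\tag{4}$$
whenever the probabilities of $\nu$ are multiples of $1/M$ and $\nu(a)>0$.

Let $a\ne b$. Taking $\nu$ uniform on $\{a,b\}$ in (4) gives $\gamma_M(a,b)=2(t_\nu(a)-1)$. So $\gamma_M=\gamma$ does not depend on the even number $M$.

Next take $\nu(a)=1/M$ and $\nu(b)=1-1/M$. Since $t_\nu(a)\ge0$, we get $\gamma(a,b)\ge-M/(M-1)$. Letting $M\to\infty$ and using antisymmetry gives $|\gamma|\le1$.

We conclude that
$$T_\nu(a)=\nu(a)\Big(1+\sum_b\gamma(a,b)\nu(b)\Big)$$
for all rational $\nu$, and then for all $\nu$ by Lemma 1(ii). The two-run rule associated with $\gamma$ has this same $T_\nu$. By Lemma 1(i) the two rules are equivalent. The claim about gains follows from Theorem 1. ∎

### A.3 Theorem 3

The previous proof used harmlessness only through (3), so it suffices to recover (3). With uniform weights, every $P$ with $P(\mathbf 1)>1-\frac1{2M}$ is feasible for every $\kappa$.

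In case (a), take $\kappa=0$. By Lemma 4, the gain is nonnegative on this open set of $P$. By Lemma 2, $\pi_1(P)=1/M$ at its balanced members. These form a nonempty open subset of the affine space spanned by the balanced distributions. Since $\pi_1$ is a polynomial, the identity holds for all balanced $P$.

In case (b), the same argument gives $\pi_1=1/M$ for all balanced $P$ and all $\kappa\in[0,\frac12)$ with $(\frac12-\kappa)^2\le\delta$. The budget is bounded, so $\pi_1$ is also a polynomial in $\kappa$. The identity therefore holds at $\kappa=0$. ∎

### A.4 Theorem 4

Constants may change from line to line and depend only on $w$ and $P_0$. Put $\varepsilon=(\sqrt n\cdot\mathrm{harm})^{1/2}$. We may assume $\varepsilon\le1$.

Let $\mu$ be the common marginal of $P_0$. Put $v=\mu(1-\mu)$ and $\xi_i=(e_i-\mu)/\sqrt v$. For complex $a,b,\rho$, let $P_{a,b,\rho}$ be the complex measure with density
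$$1+a\xi_1+b\xi_2+\rho\,\xi_1\xi_2$$
with respect to $\mathrm{Bernoulli}(\mu)^{\otimes2}$. Then $P_0=P_{0,0,\rho_0}$ for some $\rho_0\in(-1,1)$. Also $P_\Delta=P_{-\beta_0,\beta_0,\rho_0}$, where $\beta_0=\Delta/(2\sqrt v)$.

Let $\phi(z_1,z_2)$ be the probability of returning $h_1$ given the scores of $h_1$ and $h_2$. Put
$$\psi(z_1,z_2)=\phi(z_1,z_2)+\phi(z_2,z_1)-2w,\qquad G(a,b,\rho)=\int\psi(Z)\,dP_{a,b,\rho}^{\otimes n}.$$
Then $|\psi|\le2$. Since $\phi\ge0$, we have $\pi_1(P_\Delta)\le2w+G(-\beta_0,\beta_0,\rho_0)$. We bound the last term in four steps.

*Step 1: $G$ is small on a real rectangle.* As $\rho\uparrow1$, the masses of $(0,1)$ and $(1,0)$ under $P_{0,0,\rho}$ tend to zero, and the mass of $(0,0)$ tends to $1-\mu$. So this distribution is balanced and feasible for $\rho$ close to 1. Hence there are $r_0>0$ and a nondegenerate compact interval $I\subset(0,1)$ such that $P_{\alpha,\alpha,\rho}$ is balanced and feasible for real $|\alpha|\le r_0$ and $\rho\in I$. There the two scores are exchangeable, so Lemma 5 gives
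$$|G(\alpha,\alpha,\rho)|=2|\pi_1-w|\le C\varepsilon.$$

*Step 2: $G$ grows slowly.* Fix $\rho_1<1$ larger than both $|\rho_0|$ and $\max I$. Shrink $r_0$ so that $\rho_1+r_0^2<1$. Let $|a|,|b|\le r\le r_0$ and $|\rho|\le\rho_1$.

In the orthonormal basis $1,\xi$ of $L^2(\mathrm{Bernoulli}(\mu))$, the bilinear form $(f,g)\mapsto\int f(e_1)g(e_2)\,dP_{a,b,\rho}$ has matrix
$$B=\begin{pmatrix}1&b\\a&\rho\end{pmatrix}.$$
Its singular values satisfy $s_1\ge1$ and $s_2\le s_1s_2=|\rho-ab|\le\rho_1+r_0^2$. Moreover,
$$(s_1^2-1)(1-s_2^2)=|a|^2+|b|^2+|\rho|^2-|\rho-ab|^2\le4r^2.$$
Functions of one score are exactly the symmetric tensors in $L^2(\mathrm{Bernoulli}(\mu))^{\otimes n}$. On these, $B^{\otimes n}$ has singular values $s_1^{n-k}s_2^k$ for $0\le k\le n$. By Cauchy–Schwarz,
$$|G(a,b,\rho)|\le2\Big(\sum_ks_1^{2(n-k)}s_2^{2k}\Big)^{1/2}\le Ce^{Cnr^2}.$$

*Step 3: smallness extends to complex parameters.* We use the following case of the two-constants theorem (Ransford, 1995, Section 4.3). Suppose a holomorphic function on a disc is bounded by $A$, and by $A\varepsilon$ on a nondegenerate compact segment in the disc. Then on each compact subset of the disc it is bounded by $A\varepsilon^\theta$. The exponent $\theta>0$ depends only on the geometry, and is unchanged by rescaling.

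Apply this first in $\alpha$, on the disc of radius $r$ with segment $[-r/2,r/2]$, for each $\rho\in I$. Then apply it in $\rho$, on the disc of radius $\rho_1$ with segment $I$. With $c_0=(\rho_1-|\rho_0|)/2$, we obtain
$$|G(\alpha,\alpha,\rho)|\le C\varepsilon^\theta e^{Cnr^2}\quad\text{for complex }|\alpha|\le r/2,\ |\rho-\rho_0|\le c_0.\tag{5}$$

*Step 4: from equal to unequal errors.* Let $H(\lambda,\alpha,\beta,\rho)$ be defined like $G$, but with density $\lambda+a\xi_1+b\xi_2+\rho\xi_1\xi_2$, where $a=\alpha-\beta$ and $b=\alpha+\beta$. It is a homogeneous polynomial of degree $n$. It is even in $\beta$ because $\psi$ is symmetric.

We claim that $\partial_a\partial_bH=\partial_\lambda\partial_\rho H$. Up to the factor $n(n-1)$, the first derivative replaces the densities of examples 1 and 2 by $\xi_1^{(1)}\xi_2^{(2)}$, and the second replaces them by $\xi_1^{(2)}\xi_2^{(2)}$. Exchanging the error bits of $h_1$ on these two examples preserves the scores and the reference measure. This proves the claim.

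Equivalently, $\partial_\beta^2H=(\partial_\alpha^2-4\partial_\lambda\partial_\rho)H$. Expanding in $\beta$ gives
$$G(-\beta_0,\beta_0,\rho_0)=\sum_k\frac{\beta_0^{2k}}{(2k)!}\,(\partial_\alpha^2-4\partial_\lambda\partial_\rho)^kH(1,0,0,\rho_0).\tag{6}$$

We have $H(\lambda,\alpha,0,\rho)=\lambda^nG(\alpha/\lambda,\alpha/\lambda,\rho/\lambda)$. For small enough $r_0$, (5) bounds this by $E=C\varepsilon^\theta e^{Cnr^2}$ on the polydisc
$$|\lambda-1|\le r^2,\qquad|\alpha|\le r/4,\qquad|\rho-\rho_0|\le c_0/2.$$
For $j+l=k$, Cauchy's estimates at its center give
$$|\partial_\alpha^{2j}\partial_\lambda^l\partial_\rho^lH|\le(2j)!\,(l!)^2\Big(\frac{16}{r^2}\Big)^j\Big(\frac2{c_0r^2}\Big)^lE.$$
Since $(2j)!\,(l!)^2\le(2k)!$, the $k$-th term of (6) is at most $E\,(C_1\beta_0^2/r^2)^k$ in absolute value, where $C_1=16+8/c_0$.

Choose $r=\sqrt{2C_1}\,\beta_0$, which is at most $r_0$ when $\Delta\le1/C$. Then (6) is at most $2E\le C\varepsilon^\theta e^{Cn\Delta^2}$. Renaming $\theta$ proves the theorem. ∎

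*The threshold rule.* By Hoeffding's inequality, a run whose true error exceeds the first run's by $d>0$ is returned with probability at most $e^{-n(d+\Delta/2)^2/2}$. So the harm is at most
$$Ke^{-n\Delta^2/8}\sup_{d>0}de^{-nd^2/2}\le Kn^{-1/2}e^{-n\Delta^2/8}.$$
The rule returns $h_1$ whenever $h_1$ is drawn and its error rate on $S$ beats that of $h_2$ by $\Delta/2$. These two events fail with probabilities at most $(1-w)^K$ and $e^{-n\Delta^2/8}$.

### A.5 Theorem 5

Let $m=K/2$, and condition on the runs. Let $\mu\in[0,1]^K$ list their true errors, and let $\mu+W$ list their test errors. Put $g_i=-1/K$ for kept runs and $g_i=1/K$ for the others. The improvement over returning a uniformly random run is $\mathbb E\langle g,\mu\rangle$, and its average over the runs is the gain.

Define the even function $\Phi(y)=\min_c\frac1K\sum_i|y_i-c|$. Then $\langle g,y\rangle\le\Phi(y)$ for all $y$, with equality at $y=\mu+W$. Applying this also at $y=W-\mu$ gives
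$$2\langle g,\mu\rangle\ge\Phi(\mu+W)-\Phi(\mu-W).\tag{7}$$

We compare the two expectations by Lindeberg's method. Let $\omega(t)=\tau\log\cosh(t/\tau)$ and $\Phi_\tau(y)=\min_c\frac1K\sum_i\omega(y_i-c)$. Then $0\le\Phi-\Phi_\tau\le\tau\log2$, $\omega''>0$, and $|\omega'''|\le0.77/\tau^2$.

Along a line $y+tv$, the minimizer $c(t)$ is smooth and satisfies $\sum_i\omega''\cdot(v_i-c')=0$. In particular, $c'$ is a weighted average of the $v_i$. Using this identity when differentiating,
$$\frac{d^2\Phi_\tau}{dt^2}=\frac1K\sum_i\omega''\cdot(v_i-c')^2,\qquad\frac{d^3\Phi_\tau}{dt^3}=\frac1K\sum_i\omega'''\cdot(v_i-c')^3.$$
If $\|v\|_\infty\le1/n$, the third derivative is at most $6.16/(\tau^2n^3)$ in absolute value.

Now $W$ is a sum of $n$ independent centered vectors with entries in $[-1/n,1/n]$. Reverse their signs one at a time. Each reversal preserves the expected Taylor terms of order at most two, so it changes $\mathbb E\Phi_\tau$ by at most $2.06/(\tau^2n^3)$. With $\tau=2n^{-2/3}$, (7) yields
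$$2\,\mathbb E\langle g,\mu\rangle\ge-\tau\log2-\frac{2.06}{\tau^2n^2}\ge-2n^{-2/3}.$$

Now let $m\ne K/2$, and take a balanced model with two hypotheses and weights $(w,1-w)$. As $n\to\infty$, each hypothesis has the strictly better score with probability tending to $1/2$. If exactly one run is $h_1$, that run is therefore returned with probability tending to $1/(2m)$. So
$$\lim_{n\to\infty}\pi_1=\frac{Kw}{2m}+O(w^2),$$
and this limit does not depend on $P$. Choose $w$ small enough that the limit differs from $w$. Then choose a balanced feasible $P$, as in Step 1 of Section A.4, and apply Lemma 5. ∎

### A.6 Theorem 6

Measure losses in units of $1/L$, so that patterns lie in $\{0,\dots,L\}^M$ and scores in $\{0,\dots,nL\}$. Lemmas 1 and 2 are unchanged. In the proof of Lemma 3, $\Lambda$ now acts on polynomials of degree at most $nL$ in each variable. The space $V$ is spanned by $1$, $\ell$, and all monomials of total degree at least two with exponents at most $L$. As before, $\Lambda$ vanishes on $V^n$.

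We claim that $V^n$ contains every monomial $u^k$ with total degree $|k|\ge2$ and exponents at most $nL$. Put $d=\lceil\max_ik_i/L\rceil\le n$. List the $|k|$ factors, grouped by variable, and deal them cyclically into $d$ piles. Each pile has exponents at most $L$. If $|k|\ge2d$, each pile also has degree at least two, so $u^k\in V^d$.

The condition $|k|\ge2d$ holds when $d=1$. For $d\ge2$ we have $|k|\ge L(d-1)+1\ge2d-1$, so it fails only when $L=2$ and $u^k=u_i^{2d-1}$. In that case
$$u_i^{2d-1}=\ell\,(u_i^2)^{d-1}-\sum_{j\ne i}u_ju_i^{2d-2},$$
and all terms on the right are already known to lie in $V^n$. This proves the claim.

Since also $\Lambda(1)=\Lambda(\ell)=0$, (2) shows that $F$ is linear, with coefficients summing to zero. So each $g_{ij}$ can be taken proportional to $z_j-z_i$. The argument of Section A.2 then gives a two-run rule with $\gamma=c\,(\mathrm{err}_S(h_2)-\mathrm{err}_S(h_1))$ and $|c|\le1$.

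The gain of this rule is $\frac c2\,\mathbb E[(\mathrm{err}(h_2)-\mathrm{err}(h_1))^2]=c\,\sigma^2$. It is harmless exactly when $c\ge0$. ∎

### A.7 Theorem 7

Condition on the runs, with true errors $\mu_i$. Each $p_j$ is a probability vector. Put $m_j=\sum_ip_{j,i}\mu_i$. Since example $j$ is independent of $p_{j-1}$,
$$\mathbb E[m_j\mid p_{j-1}]=m_{j-1}-\eta\,\mathrm{Var}_{i\sim p_{j-1}}(\mu_i).$$
Summing over $j$ and averaging over the runs gives the formula for the gain.

Let $*$ index the best run. The sequence $r_j=\mathbb E[m_j]-\mu_*$ is nonnegative and nonincreasing. We use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, together with $(\bar e_j-e_{j,*})^2\le\bar e_j+e_{j,*}$. These give
$$0\ge\mathbb E\log p_{n,*}\ge-\log K+\sum_{j=0}^{n-1}\big(\eta r_j-\eta^2(r_j+2\mu_*)\big)\ge-\log K+\tfrac12\eta nr_n-2\eta^2n\mu_*.$$
Rearrange, and average over the runs using $\mathbb E[\mu_*]\le\mathrm{err}(\mathcal A)$. ∎
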